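# How Many Anchors of a Conical Hull Survive a Projection?

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer anchoring (DCA) looks for the $k$ extreme rays, or anchors, of a conical hull in low-dimensional projections. We study how many anchors the best $d$-dimensional projection is guaranteed to expose, even when it may depend on the data. We assume that the normalized anchors lie in a unit ball of arbitrary dimension, each at distance at least $\alpha$ from the convex hull of the others. The margin $\alpha\in(0,1)$ is fixed and $k\to\infty$.

The answer is $\Theta(\log k)$ for $d=2$ and $\Theta((\log k)^{(d-1)/2})$ for every fixed $d\ge4$. For $d=3$ it is $\log k$ up to a factor $O(\log\log k)$. When $d\to\infty$ at any rate, we find the exact asymptotics of its logarithm, and a Gaussian projection attains them in expectation. We also find the exponent of the worst-case number of projections needed to expose all anchors. For small $\alpha$, this number remains $k^{1-o(1)}$ until $d$ is close to $2\alpha^{-2}\log k$.

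## 1 Introduction

Separable matrix factorization, anchor-word topic modeling and separable archetypal analysis all reduce to finding the vertices of a convex hull of normalized data. Zhou, Bilmes and Guestrin [1] solve such problems by projecting the data to many low-dimensional spaces and pooling the anchors found there. Under an angle condition that favors every anchor by a probability of order $1/k$, they use $O(k\log k)$ sub-problems. Damle and Sun [2] obtain a similar bound for one-dimensional projections.

The scheme of [1] allows sub-problems of any dimension $d$, and its authors argue for very small $d$ over one projection of Johnson–Lindenstrauss (JL) size. This raises two questions. How many anchors does a sub-problem of dimension $d$ return? How far can a larger $d$, or a better choice of projections, reduce the number of sub-problems?

Earlier work covers particular dimensions or particular polytopes. JL arguments show that one projection preserves all well-separated vertices [3, 4], but they need $d$ of order at least $\alpha^{-2}\log k$. Random projections of regular polytopes are well understood [5, 6], and Black and Criado [7] bound random planar shadows of a given polytope. The largest shadow that every polytope must have is the subject of Moser's shadow problem. For 3-polytopes the answer is $\Theta(\log k/\log\log k)$ [8, 9], and [9] poses the problem for other fixed ambient dimensions. Anchoring leads to a different version, in which the ambient dimension is free and the vertices have a margin.

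In this paper, we study that version for every fixed margin $\alpha\in(0,1)$. For fixed $d\ne3$ we find the guaranteed number of anchors up to a constant factor, and for $d=3$ up to a factor $O(\log\log k)$. For $d\to\infty$ we find its logarithm up to a factor $1+o(1)$. The latter result rests on a dichotomy:

- If the maximizer of a random linear function is spread over many anchors, each of them becomes much easier to expose as $d$ grows.
- If it is concentrated on few anchors, the hull is narrow, and the margin makes every anchor easier to expose.

A hull with two layers of anchors makes both estimates tight, for all projections simultaneously.

Our second contribution concerns the number of sub-problems. Let $d=(x+o(1))\,2\alpha^{-2}\log k$ and $h(x)=1-x+x\log x$. In the worst case, $k^{\min\{1,h(x)/\alpha^2\}+o(1)}$ sub-problems are necessary and sufficient when $x<1$. When $x>1$ and $\alpha^2/h(x)$ is not an integer, the number is exactly $\lceil\alpha^2/h(x)\rceil$ for large $k$. In particular, no choice of projections of dimension $o(\log k)$ exposes the anchors of every such hull with $k^{1-\varepsilon}$ sub-problems.

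We define the problem in §2 and analyze Gaussian sub-problems in §3. The two-layer hull is built in §4, and the three theorems are proved in §5.

## 2 Robust Separability Assumption and Largest Shadow Problem

We consider the noiseless model $X=FX_A$, which is the case $X=Y$ of [1]. After rescaling the rows onto an affine hyperplane, we write the anchors as $Y_i=(1,v_i)$ with $v_i\in\mathbb R^p$. The other rows do not affect any projected hull, so we omit them. The following margin condition is standard [2, 4, 10].

**Definition 1 (Robust separability).** Points $v_1,\dots,v_k$ in the Euclidean unit ball are *$\alpha$-separated* if each is at distance at least $\alpha$ from the convex hull of the others. Equivalently, there are unit vectors $u_i$ with $\langle u_i,v_i-v_j\rangle\ge\alpha$ for all $j\neq i$.

**Definition 2 (Sub-problem).** A *$d$-dimensional sub-problem* is a matrix $U\in\mathbb R^{p\times d}$. It *exposes* anchor $i$ if some $w$ in its column space satisfies $\langle w,v_i\rangle>\langle w,v_j\rangle$ for all $j\ne i$.

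Exposed anchors give distinct vertices of the shadow $\operatorname{conv}\{U^Tv_j\}$. A small generic perturbation of $U$ breaks ties without losing vertices. Maximizing the number of exposed anchors is therefore the same as maximizing the number of vertices of a shadow.

The sub-problems of [1] project the cone itself. The two conventions differ by at most one dimension.

**Lemma 1 (Cones and shadows).** Say that $\Phi\in\mathbb R^{(p+1)\times d}$ *keeps* $i$ if $Y_i\Phi\notin\operatorname{cone}\{Y_j\Phi:j\ne i\}$. All anchors kept by $\Phi$ are exposed by one $d$-dimensional sub-problem. All anchors exposed by a $d$-dimensional sub-problem are kept by one matrix with $d+1$ columns.

*Proof.* If $\Phi$ keeps $i$, Farkas' lemma gives $c$ with $Y_i\Phi c>0\ge Y_j\Phi c$ for $j\neq i$. So $\Phi$ with its first row deleted exposes $i$. Conversely, use $(1,v)\mapsto(1,U^Tv)$. A conical combination of these images with first coordinate $1$ is a convex combination. ∎

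**Definition 3 (Largest shadow and covering numbers).** Consider all $\alpha$-separated sets of $k$ points, in all ambient dimensions.

- $M(k,\alpha,d)$ is the largest $M$ such that every such set has a $d$-dimensional sub-problem exposing at least $M$ anchors.
- $S(k,\alpha,d)$ is the least $S$ such that every such set has $S$ sub-problems of dimension $d$ that together expose all anchors.

The sub-problems may depend on the data. Upper bounds on $M$ and lower bounds on $S$ therefore apply to every random ensemble and every adaptive rule.

### 2.1 Notation and Tail Bounds

Throughout, $\alpha\in(0,1)$ is fixed, $d\ge2$, logarithms are natural, and $L=\log k\to\infty$. Constants may depend on parameters declared fixed. We write $g$ for a standard Gaussian vector, $\gamma$ for its law, $\chi_d$ for its norm in $\mathbb R^d$, and $Q$ for the upper tail of a standard normal variable. Gaussian concentration, Sudakov minoration and volumetric bounds on nets can be found in [11].

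For $y\ge0$ and real $d>0$, define
$$
\Psi_d(y)=\min_{0<u\le1}\Big(uy+\frac d2\log\frac1u\Big)=
\begin{cases}y,&y\le d/2,\\[2pt] \frac d2\log\frac{2ey}{d},&y\ge d/2,\end{cases}
\qquad J_d(y)=y-\Psi_d(y).
$$
The function $\Psi_d$ is concave, strictly increasing and 1-Lipschitz, with $\Psi_d(0)=0$. For $d'\le d$ we have $(d'/d)\Psi_d\le\Psi_{d'}\le\Psi_d$. The function $J_d$ is nondecreasing. It equals $y\,h(d/2y)$ for $y\ge d/2$, where $h(x)=1-x+x\log x$ and $h(0)=1$.

We will use the estimates
$$
\frac{e^{-J_d(y)}}{3(1+y)}\le\Pr(\chi_d^2\ge2y)\le e^{-J_d(y)}\qquad(y\ge0),\tag{1}
$$
$$
\Pr(\chi_d^2<2y)\ge\frac{e^{-y\,h(d/2y)}}{2d}\qquad(0<y\le d/2).\tag{2}
$$
The upper bound is Chernoff's. With $m=d/2\ge1$, the lower bounds follow from $\Gamma(m)\le3(m/e)^m$ and
$$
\int_y^\infty s^{m-1}e^{-s}\,ds\ge y^{m-1}e^{-y},\qquad \int_0^y s^{m-1}e^{-s}\,ds\ge \frac{y^me^{-y}}m .
$$
For (1) with $y<m$, use instead that a log-concave variable exceeds its mean with probability at least $1/e$.

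Finally, a sum $Z$ of independent indicators with mean at most $\mu$ satisfies
$$
\Pr(Z\ge D)\le(e\mu/D)^D\qquad(D>0).\tag{3}
$$

## 3 Anchors Exposed by a Gaussian Sub-problem

Fix an $\alpha$-separated set. Let $G$ be a $p\times d$ standard Gaussian matrix, and let $q_i$ be the probability that $G$ exposes $i$. Let $\omega_i>0$ be the probability that $v_i$ maximizes $\langle g,\cdot\rangle$, so that $\sum_i\omega_i=1$. Padding the points with zeros changes neither quantity, so we assume $p>d$ in this section.

### 3.1 Tangent Cones

The cone $T_i=\operatorname{cone}\{v_j-v_i:j\ne i\}$ is pointed, and $G$ exposes $i$ exactly when $T_i\cap\ker G^T=\{0\}$. Let $\Pi g$ be the nearest point to $g$ in $T_i$. Let $V$ be the dimension of the face of $T_i$ whose relative interior contains $\Pi g$. Then $\Pr(V=0)=\omega_i$. We need two published facts.

- *Steiner formula* [12, Corollary 3.2]. The law of $|\Pi g|^2$ is the mixture of the laws $\chi_j^2$ with weights $\Pr(V=j)$. In particular, $\mathbb EV=\mathbb E|\Pi g|^2$.
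- *Crofton formula* (see [13]). A uniformly random subspace of codimension $d$ meets $T_i$ nontrivially with probability $\pi_d=2\sum_{j\ge1,\ j\text{ odd}}\Pr(V=d+j)$.

Since $\pi_d\le\pi_{d-1}$ and $\pi_{d-1}+\pi_d=2\Pr(V\ge d)$, we obtain
$$
q_i\ge\Pr(V<d).\tag{4}
$$

**Lemma 2 (Generating function).** The function $\varphi(u)=\mathbb E\,u^{V/2}$ is log-concave on $(0,\infty)$. Consequently:

1. $\varphi(u)\ge\omega_i^{1-u}$ for $0<u\le1$.
2. $\varphi(u)\le e^{(u-1)\mathbb EV/2}$ for $u>0$.
3. For $u>0$, the variable $V_u$ with $\Pr(V_u=j)=u^{j/2}\Pr(V=j)/\varphi(u)$ satisfies $\operatorname{Var}V_u\le2\,\mathbb EV_u$.

*Proof.* We have $\mathbb E\exp(-(1/u-1)\chi_j^2/2)=u^{j/2}$. Let $T_i^\circ$ be the polar cone. Moreau's decomposition gives $|\Pi z|=\operatorname{dist}(z,T_i^\circ)$ and $|z|^2=|\Pi z|^2+\operatorname{dist}(z,T_i)^2$. The Steiner formula therefore yields
$$
\varphi(u)=(2\pi)^{-p/2}\int_{\mathbb R^p}\exp\Big(-\frac{\operatorname{dist}(z,T_i^\circ)^2}{2u}-\frac{\operatorname{dist}(z,T_i)^2}{2}\Big)\,dz .
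$$
Distance to a convex set is convex. The map $(s,u)\mapsto s^2/u$ is jointly convex, and nondecreasing in $s\ge0$. Hence the integrand is log-concave in $(z,u)$. Marginals of log-concave functions are log-concave by Prékopa's theorem [14], so $\varphi$ is log-concave.

Item 1 compares $\log\varphi$ with its chord, using $\varphi(0+)=\omega_i$ and $\varphi(1)=1$. Item 2 compares it with its tangent at $1$. For item 3, the function $s\mapsto\log\mathbb E\,s^{V_u/2}=\log\varphi(su)-\log\varphi(u)$ is concave. Its second derivative at $s=1$ is $\frac14\operatorname{Var}V_u-\frac12\mathbb EV_u$. ∎

### 3.2 Two Bounds on the Probability of Success

**Proposition 1 (Gain from dimension).** Let $d>16$ and $d'=d-4\sqrt d$. Then
$$
q_i\ge\tfrac12\,\omega_i\exp\Psi_{d'}\big(\log(1/\omega_i)\big).
$$

*Proof.* Put $\mu=d-2\sqrt d$. If $\mathbb EV\le\mu$, then item 3 of Lemma 2 with $u=1$, Chebyshev's inequality and (4) give $q_i\ge1/2$. This suffices because $\Psi_{d'}(y)\le y$.

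Suppose $\mathbb EV>\mu$. Since $\Pr(V=0)>0$, we have $\mathbb EV_u\to0$ as $u\to0$. So there is $u\in(0,1)$ with $\mathbb EV_u=\mu$. Item 3 and Chebyshev's inequality give $\Pr(d'<V_u<d)\ge1/2$. By (4) and item 1,
$$
q_i\ge\sum_{d'<j<d}\varphi(u)u^{-j/2}\Pr(V_u=j)\ge\tfrac12\,\omega_i^{1-u}u^{-d'/2}.
$$
The definition of $\Psi_{d'}$ as a minimum finishes the proof. ∎

**Proposition 2 (Gain from a narrow hull).** Suppose $t\ge0$ and $\Pr(\max_j\langle g,v_j\rangle\le t)\ge3/4$. Then every anchor satisfies
$$
q_i\ge\tfrac12\Pr\big(\chi_d>(t+4)/\alpha\big).
$$

*Proof.* Put $b=G^Tu_i$. The column space of $G$ contains $w=Gb/|b|=|b|u_i+g_\perp$, where $g_\perp$ is standard Gaussian in $u_i^\perp$ and independent of $b$. Take an independent standard normal $\xi$ and set $g=g_\perp+\xi u_i$. Then $w=g+(|b|-\xi)u_i$.

Consider the event that $\max_j\langle g,v_j\rangle\le t$, $\langle g,v_i\rangle\ge-2$ and $\xi\le2$. It is independent of $b$ and has probability at least $3/4-2Q(2)>1/2$. If it occurs and $|b|>(t+4)/\alpha$, then for all $j\ne i$,
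$$
\langle w,v_i-v_j\rangle\ge-2-t+\alpha(|b|-2)>0 .
$$
Since $|b|$ has the law of $\chi_d$, the claim follows. ∎

**Remarks.** Item 2 of Lemma 2, and item 3 for $u=1$, are due to McCoy and Tropp [12]. Log-concavity of the sequence $\Pr(V=j)$ itself was proved by Fu and Wang [15]. Proposition 1 is a coarse, dimension-free form of the principle that circular cones are the hardest to hit with a random subspace. Exact comparisons of that kind come from spherical Alexandrov–Fenchel inequalities [16]. We do not claim this principle as new, and our proofs use neither [15] nor [16].

## 4 Example: A Two-layer Conical Hull

The example has an outer layer whose hull contains a large ball, and an inner layer that projects mostly into this ball. That random polytopes contain such a ball goes back to Gluskin [17].

Fix $a\in(\alpha,1]$, and let $N$ be an integer with $k^{\alpha^2}\le N\le k$. Put
$$
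\eta=\frac{a-\alpha}3,\qquad p=\Big\lceil\frac{8L}{(\alpha\eta)^2}\Big\rceil,\qquad\delta=2p^{-3/2}.
$$
Thus $p=\Theta(L)$ and $p\ge72L/\alpha^2$. Draw independent standard Gaussian vectors $z_1,\dots,z_k\in\mathbb R^p$ and set
$$
v_i=\frac{a_iz_i}{(1+\eta)\sqrt p},\qquad a_i=\begin{cases}1,&i\le N\quad\text{(outer anchors)},\\ a,&i>N\quad\text{(inner anchors)}.\end{cases}
$$

Define $r$ by $N\,Q(r+2\delta)=p\log^2p$. Since $Q(t)\sim e^{-t^2/2}/(t\sqrt{2\pi})$, we have $r=\Theta(\sqrt p)$ and
$$
Ne^{-r^2/2}=\Theta(p^{3/2}\log^2p).\tag{5}
$$

For $d\le p$, fix a $p^{-2}$-net $\mathcal U$, in operator norm, inside the set of $p\times d$ matrices with orthonormal columns. We may take $|\mathcal U|\le(3p^2)^{pd}$. Call anchor $i$ *heavy* for $U'\in\mathcal U$ if $|U'^Tz_i|\ge r/a_i$. For fixed $U'$ these events are independent, with probabilities $\Pr(\chi_d\ge r/a_i)$.

**Proposition 3 (All sub-problems at once).** Let $d\le p$. With probability $1-o(1)$ the following hold.

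1. The points $v_i$ are $\alpha$-separated, and $|z_i|\le2\sqrt p$ for all $i$.
2. For every $d$-dimensional sub-problem there is $U'\in\mathcal U$ for which all its exposed anchors are heavy.
3. Every $d$-dimensional sub-problem exposes at most $e^2N\Pr(\chi_d\ge r)+p^3$ outer anchors and at most $e^2k\Pr(\chi_d\ge r/a)+p^3$ inner anchors.

*Proof.* We have $\eta^2p\ge8L$. Gaussian concentration and a union bound show that, with probability $1-o(1)$,
$$
\big||z_i|-\sqrt p\big|\le\eta\sqrt p\quad\text{and}\quad\langle z_i/|z_i|,z_j\rangle\le\eta\sqrt p\qquad\text{for all }i\ne j.
$$
Then $|v_i|\le1$. The vector $u_i=z_i/|z_i|$ satisfies
$$
\langle u_i,v_i-v_j\rangle\ge\frac{a(1-\eta)-\eta}{1+\eta}\ge a-3\eta=\alpha .
$$
This proves item 1.

Take a $p^{-2}$-net of the unit sphere of $\mathbb R^p$ with at most $(3p^2)^p$ points. For a net point $w$, the probability that $\max_{j\le N}\langle w,z_j\rangle<r+2\delta$ is at most $e^{-p\log^2p}$. A union bound and item 1 show that, with probability $1-o(1)$,
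$$
\max_{j\le N}\langle w,z_j\rangle\ge r+\delta\qquad\text{for every unit vector }w .
$$

Enlarging the column space of a sub-problem $U$ loses no exposed anchor, so assume $U$ has orthonormal columns. If a unit vector $w$ in its column space exposes $i$, then $a_i\langle w,z_i\rangle\ge r+\delta$. Hence $|U^Tz_i|\ge(r+\delta)/a_i$. The nearest $U'\in\mathcal U$ satisfies
$$
|U^Tz_j-U'^Tz_j|\le\delta\qquad\text{for all }j.\tag{6}
$$
So $i$ is heavy for this $U'$, which proves item 2.

For item 3, apply (3) to each layer and each $U'\in\mathcal U$. Each failure probability is at most $e^{-p^3}$, while $\log|\mathcal U|=o(p^3)$. ∎

**Remarks.** A translation makes the data non-negative without changing which anchors are exposed. The example has rank $O(\log k)$. Some affine dependence is unavoidable when projections may depend on the data, since $k$ affinely independent points can be mapped onto a $k$-gon.

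## 5 Limits of Divide-and-Conquer Anchoring

### 5.1 Anchoring in Growing Dimension

Let $\ell_*$ be the unique solution of
$$
\Psi_d(\ell)+J_d(\ell/\alpha^2)=\log k,\qquad\text{and put}\qquad\Lambda=\Psi_d(\ell_*).\tag{7}
$$
The left side is continuous and strictly increasing in $\ell$. It is at most $L$ at $\ell=\alpha^2L$ and at least $L$ at $\ell=L$. Hence $\alpha^2L\le\ell_*\le L$.

**Theorem 1 (Largest shadow in growing dimension).** Fix $\alpha\in(0,1)$, and let $k,d\to\infty$ at arbitrary relative rates. Then
$$
\log M(k,\alpha,d)=(1+o(1))\,\Lambda .
$$
Moreover, on every $\alpha$-separated set of $k$ points, a Gaussian sub-problem exposes at least $e^{(1-o(1))\Lambda}$ anchors in expectation.

*Proof.* For any fixed $d_0$, eventually $\Lambda\ge\Psi_{d_0}(\alpha^2L)\sim\frac{d_0}2\log L$. So $\log L=o(\Lambda)$, and factors $L^{O(1)}$ are negligible. Fix $\varepsilon\in(0,1)$.

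*Lower bound.* Let $\ell=(1-\varepsilon)\ell_*$ and $H=\{i:\omega_i>e^{-\ell}\}$. Then $|H|\le e^\ell$.

Suppose first that $\sum_{i\in H}\omega_i\le7/8$. Summing Proposition 1 over $i\notin H$ and using concavity gives
$$
\sum_iq_i\ge\tfrac1{16}e^{\Psi_{d'}(\ell)}\ge\tfrac1{16}e^{(d'/d)(1-\varepsilon)\Lambda},
$$
and $d'/d\to1$.

Suppose instead that $\sum_{i\in H}\omega_i>7/8$. Put $t=\sqrt{2\ell+2\log8}$. A union bound gives $\Pr(\max_{j\in H}\langle g,v_j\rangle>t)\le1/8$. The overall maximizer lies in $H$ with probability more than $7/8$, so Proposition 2 applies. For large $k$ we have $(t+4)^2\le2\ell_*$. By (1) and (7),
$$
\sum_iq_i\ge\frac k2\Pr\big(\chi_d^2\ge2\ell_*/\alpha^2\big)\ge L^{-O(1)}e^{L-J_d(\ell_*/\alpha^2)}=L^{-O(1)}e^\Lambda .
$$

*Upper bound.* If $d\ge2L/\alpha^2$, then $\Lambda=L$ and the bound $M\le k$ suffices. Otherwise use §4 with
$$
a=\min\{1,\alpha(1+\varepsilon)^{1/4}\},\qquad N=\min\{k,\lceil e^{(1+\varepsilon)\ell_*}\rceil\}.
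$$
Here $d\le p$. Put $y=r^2/2$. By (5), $\log N-O(\log L)\le y\le\log N$. By (1) and concavity,
$$
N\Pr(\chi_d\ge r)\le Ne^{-y}e^{\Psi_d(y)}\le L^{O(1)}e^{(1+\varepsilon)\Lambda}.
$$
If there are inner anchors, then $\log N\ge(1+\varepsilon)\ell_*$, so $y/a^2\ge\ell_*/\alpha^2$ for large $k$. In that case
$$
k\Pr(\chi_d\ge r/a)\le e^{L-J_d(\ell_*/\alpha^2)}=e^\Lambda .
$$
Proposition 3 now gives $M\le L^{O(1)}e^{(1+\varepsilon)\Lambda}$. Let $\varepsilon\to0$ in both bounds. ∎

### 5.2 Anchoring in Fixed Dimension

In the plane, a Gaussian projection is no longer optimal: it exposes only $\Theta(\sqrt{\log k})$ vertices of a regular simplex in expectation (compare [5]). We use the following elementary fact, which is probably folklore.

**Lemma 3 (Planar shadows).** Every $n$-dimensional polytope has a 2-dimensional sub-problem exposing at least $n+1$ vertices.

*Proof.* We find vectors $e,f$ such that $n+1$ distinct vertices are each the unique maximizer of $f+\tau e$ for some $\tau\in\mathbb R$. The case $n=0$ is trivial.

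For $n\ge1$, take a facet with outer normal $\nu$. By induction, choose $e,f$ and $\tau_1,\dots,\tau_n$ for this facet. Put $e'=e-\lambda\nu$, with $\lambda$ so large that all maximizers of $e'$ lie off the facet. Then put $f'=f+\lambda'\nu$, with $\lambda'$ so large that each $f'+\tau_je'$ is uniquely maximized over the whole polytope at the same vertex as before.

For a sufficiently large $\tau$, all maximizers of $f'+\tau e'$ lie off the facet. These conditions are open, so a small perturbation of $f'$ makes this last maximizer unique as well. ∎

**Theorem 2 (Largest shadow in fixed dimension).** Fix $\alpha\in(0,1)$ and $d\ge2$. As $k\to\infty$,
$$
M(k,\alpha,2)=\Theta(\log k),\qquad M(k,\alpha,d)=\Theta\big((\log k)^{(d-1)/2}\big)\quad\text{for }d\ge4 .
$$
For $d=3$, $M(k,\alpha,3)$ is $\Omega(\log k)$ and $O(\log k\,\log\log k)$.

*Proof.* *Lower bounds.* The points are at mutual distance at least $\alpha$. If their affine hull has dimension $n$, comparing volumes gives $k\le(1+2/\alpha)^n$. Lemma 3 yields $M=\Omega(L)$.

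For the second lower bound we count spherical caps, in the manner of [18]. Sudakov minoration and Gaussian concentration give $t=\Omega(\sqrt L)$ with $\Pr(\max_j\langle g,v_j\rangle\ge t)\ge3/4$. Let $\theta$ be uniform on $\mathbb S^{d-1}$ and independent of $G$. Let $i$ be the almost surely unique maximizer of $\langle G\theta,v_j\rangle$. Then $G$ exposes $i$.

The component of $G^Tv_i$ along $\theta$ is at least $t$ with probability at least $3/4$. Given $\theta$, the matrix $G(I-\theta\theta^T)$ is independent of $G\theta$, and hence of $i$. So the orthogonal component has second moment at most $d-1$, and its norm is at most $2\sqrt d$ with probability at least $3/4$.

Thus, with probability at least $1/2$, the direction $\theta$ is within angle $2\sqrt d/t$ of the projection of an exposed anchor. Given $G$, each exposed anchor accounts for a cap of measure $O(t^{1-d})$. Therefore $\sum_iq_i=\Omega(L^{(d-1)/2})$.

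For the upper bounds we use §4 with $a=1$ and $N=k$. We intersect the events constructed below with the event in the proof of Proposition 3.

*Upper bound for $d=2$.* Bronshtein's theorem [19] says that the nonempty compact convex subsets of the unit disk have a Hausdorff $\epsilon$-net of size $\exp(O(\epsilon^{-1/2}))$. So the convex subsets of the disk of radius $2\sqrt p$ have a $\delta$-net $\mathcal K$ of size $e^{O(p)}$.

Given $U$ with orthonormal columns, let $U'\in\mathcal U$ be nearest to it. Let $K\in\mathcal K$ be within $\delta$ of $\operatorname{conv}\{U^Tz_j\}$. Each vertex of this polygon is within $\delta$ of $\partial K$. By (6) and heaviness, every exposed anchor $i$ has $U'^Tz_i$ in the set
$$
B_K=\{y:\ |y|\ge r,\ \operatorname{dist}(y,\partial K)\le2\delta\}.
$$
This set has area $O(\delta\sqrt p)=O(1/p)$. For fixed $(U',K)$, (5) shows that the expected number of points $U'^Tz_j$ in $B_K$ is $O(p^{1/2}\log^2p)$. By (3), for large $k$, the probability of at least $18p$ such points is at most $e^{-6p\log p}$. There are at most $e^{5p\log p}$ pairs $(U',K)$. So with probability $1-o(1)$, every sub-problem exposes fewer than $18p=O(L)$ anchors.

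*Upper bound for $d\ge3$.* Put $R=\sqrt{2L}$. Fix $U'\in\mathcal U$, and let $y_j=U'^Tz_j$. These are independent standard Gaussian vectors in $\mathbb R^d$. Call $i$ *almost exposed* if some unit vector $\theta$ satisfies
$$
\langle\theta,y_i\rangle\ge\max_j\langle\theta,y_j\rangle-1/R .
$$
Since $2\delta\le1/R$ for large $k$, (6) shows that it suffices to bound the number of almost exposed points for every $U'$.

Take a maximal $1/R$-separated set $\theta_1,\dots,\theta_m$ in $\mathbb S^{d-1}$, with Voronoi cells $\Omega_1,\dots,\Omega_m$. Cell $\Omega_b$ lies within distance $1/R$ of $\theta_b$ and has normalized measure $\sigma_b\ge cR^{1-d}$. So $m=O(R^{d-1})$. Set
$$
D=10m+\lceil20\,dp\log p\rceil .
$$
For integers $1\le n\le D$, define $\rho_b(n)$ by $\sigma_b\Pr(\chi_d\ge\rho_b(n))=n/k$. Uniformly in $b$ and $n$, we have $\rho_b(n)=(1+o(1))R$. Let
$$
W_b(n)=\{y:\ y/|y|\in\Omega_b,\ |y|\ge\rho_b(n)\},\qquad W_b(0)=\emptyset .
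$$
Then $\gamma(W_b(n))=n/k$. Let $n_b$ be the least $n\le D$ for which $W_b(n)$ contains some $y_j$, with $n_b=D+1$ if there is none.

We first show that
$$
\Pr\Big(\sum_bn_b>D\Big)\le e^{-D/5}.\tag{8}
$$
On this event there are integers $0\le n_b'\le n_b-1$ with sum $D-m$. The sets $W_b(n_b')$ then contain no sample point, and their union has measure $(D-m)/k$. There are at most $2^D$ vectors of non-negative integers $(n_b')$ with sum $D-m$. So the probability is at most $2^De^{-0.9D}\le e^{-D/5}$.

Next we locate the almost exposed points. Write $\rho=\rho_b(n)$. If $y_j\in W_b(n)$ and $\theta\in\Omega_b$, then $\langle\theta,y_j\rangle\ge\rho(1-2/R^2)\ge\rho-4/R$. In that case, a point that is almost exposed by a direction in $\Omega_b$ belongs to
$$
Z_b(n)=\{y:\ |\langle\theta_b,y\rangle|+|y^\perp|/R\ge\rho-5/R\},
$$
where $y^\perp$ is the component of $y$ orthogonal to $\theta_b$.

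The Gaussian hazard rate is increasing, and at $\rho$ it is at most $\rho+1\le2R$. Hence $Q(\rho-s)\le e^{2Rs}Q(\rho)$ for $s\ge0$. Conditioning on $y^\perp$ gives
$$
\gamma(Z_b(n))\le2Q(\rho)\,\mathbb Ee^{10+2\chi_{d-1}}=O(Q(\rho)).
$$
The density of $\chi_d$ gives $\Pr(\chi_d\ge\rho)\ge c\rho^{d-1}Q(\rho)$. Together with $\sigma_b\ge cR^{1-d}$, this yields $\gamma(Z_b(n))\le Cn/k$ for a constant $C\ge1$.

There are at most $2^D$ vectors of positive integers $(\nu_b)$ with sum at most $D$. For each of them, the deterministic set $\bigcup_bZ_b(\nu_b)$ contains at most $CD$ sample points in expectation. By (3), it contains at least $e^2CD$ points with probability at most $e^{-7D}$. Combining this with (8), fewer than $e^2CD$ points are almost exposed, except with probability $2e^{-D/5}$.

Finally, $|\mathcal U|\le e^{3dp\log p}$, so a union bound over $U'$ succeeds. We conclude that
$$
M=O(D)=O\big(L^{(d-1)/2}+L\log L\big),
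$$
which gives the remaining claims. ∎

### 5.3 Number of Sub-problems

Clearly $S\ge k/M$. The true value can be much larger, because different sub-problems keep returning the same outer anchors.

**Theorem 3 (Number of sub-problems).** Fix $\alpha\in(0,1)$. Let $d\ge2$ and $\alpha^2d/(2\log k)\to x\in[0,\infty)$ as $k\to\infty$.

1. If $x<1$, then $S(k,\alpha,d)=k^{\min\{1,\,h(x)/\alpha^2\}+o(1)}$.
2. If $x>1$ and $\alpha^2/h(x)$ is not an integer, then $S(k,\alpha,d)=\lceil\alpha^2/h(x)\rceil$ for all large $k$.

Independent Gaussian sub-problems attain these bounds with probability $1-o(1)$ in case 2, and in case 1 when $h(x)\le\alpha^2$.

*Proof.* *Case 1.* Proposition 2 applies with $t=\sqrt{2\log(4k)}$. By (1), every $q_i$ is at least some $q=k^{-h(x)/\alpha^2-o(1)}$. So $\lceil2L/q\rceil$ independent Gaussian sub-problems expose all anchors with probability at least $1-1/k$. Also $S\le k$, by using the vectors $u_i$.

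For the lower bound, use §4 with $N=\lceil k/2\rceil$. Take $a>\alpha$ so close to $\alpha$ that $xa^2/\alpha^2<1$, and put $\kappa(a)=h(xa^2/\alpha^2)/a^2$. By (5), $r^2/2\sim L$. Proposition 3 and (1) show that every sub-problem exposes at most $k^{1-\kappa(a)+o(1)}+p^3$ of the $\lfloor k/2\rfloor$ inner anchors. Hence $S\ge k^{\min\{1,\kappa(a)\}-o(1)}$. Now let $a\downarrow\alpha$.

*Case 2.* A vector $\sum_{j\neq i}\lambda_j(v_j-v_i)$ with $\lambda_j\ge0$ and norm at most $1$ has $\sum_j\lambda_j\le1/\alpha$, by separation. Therefore
$$
|\Pi g|=\max_{z\in T_i,\,|z|\le1}\langle g,z\rangle\le\frac1\alpha\Big(\max_j|\langle g,v_j\rangle|+|\langle g,v_i\rangle|\Big).
$$
Integrating the union bound gives $\mathbb E\max_j\langle g,v_j\rangle^2\le2L+2$. So $\mathbb EV\le\Delta:=(\sqrt{2L+2}+1)^2/\alpha^2$. For large $k$, $u=d/\Delta$ exceeds $1$. By (4), Markov's inequality and item 2 of Lemma 2,
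$$
1-q_i\le u^{-d/2}e^{(u-1)\Delta/2}=e^{-\Delta h(d/\Delta)/2}=k^{-h(x)/\alpha^2+o(1)}.
$$
Thus $s$ independent Gaussian sub-problems expose all anchors with probability $1-o(1)$ whenever $s\,h(x)>\alpha^2$.

Conversely, fix an integer $s\ge1$ with $s\,h(x)<\alpha^2$. Use §4 with $N=\lceil k/2\rceil$ and with $a>\alpha$ so close to $\alpha$ that $s\kappa(a)<1$. Since $h(x)<1$, we have $x<e$, so $d\le p$ for large $k$.

Fix $U_1,\dots,U_s\in\mathcal U$. The sets $\{z:|U_j^Tz|\le r/a\}$ are convex and symmetric about the origin. By the Gaussian correlation inequality [20], the measure of an intersection of such sets is at least the product of their measures. By (2), a given inner anchor is therefore heavy for none of the $U_j$ with probability at least $k^{-s\kappa(a)-o(1)}$.

The inner anchors are independent. So the probability that each of them is heavy for some $U_j$ is at most $\exp(-k^{1-s\kappa(a)-o(1)})$. There are only $\exp(L^{O(1)})$ tuples $(U_1,\dots,U_s)$. By Proposition 3, with probability $1-o(1)$ every choice of $s$ sub-problems misses an anchor. Hence $S>s$. ∎

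**Remarks.** At $x=1$, monotonicity in $d$ gives $S=k^{o(1)}$. Since $h(x)\sim(x-1)^2/2$ near $1$, for small $\alpha$ the whole descent from $k^{1-o(1)}$ sub-problems to a single one occurs within $|x-1|\le\sqrt2\,\alpha+O(\alpha^2)$.

As a numerical illustration, take $\alpha=1/2$ and $d\sim4\log k$. With $\ell=\beta L$, equation (7) becomes $5\beta-2\log(2\beta)=3$ in the limit, so $\beta\approx0.776$. One sub-problem can always return about $k^{0.776}$ anchors, yet about $k^{0.614}$ sub-problems may be needed to return them all.

The missed anchors are not the harmless flat anchors discussed in [1]. Each is at distance at least $\alpha$ from the hull of those found.

## 6 Conclusion

For a fixed Euclidean margin, we determined the guaranteed number of anchors in one sub-problem, up to constants for fixed $d\neq3$ and on the logarithmic scale for $d\to\infty$. We also determined the exponent of the number of sub-problems needed for full recovery. At these levels of precision, knowledge of the data does not increase the worst-case yield over that of a Gaussian projection when $d\ge4$. It does when $d=2$.

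### 6.1 Future Work and Discussion

- For $d=3$ our bounds differ by a factor $\log\log k$. We do not know which is correct.
- Our limitations carry over to the model $X=FY_A$ of [1], which contains $X=Y$. Our positive guarantees concern only noiseless data with $X=Y$.
- The margin is fixed throughout. It remains to find the analogue of (7) when $\alpha$ decreases with $k$, or when the margin is measured in total variation.
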